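# Polynomial-time bounds for quadratic assignment and common subgraph problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum quadratic assignment problem of order $n$, with arbitrary nonnegative costs, is approximated within a factor $O(n^{6/11})$ in deterministic polynomial time. The same method approximates Max 2-CSP with $N$ variable–value pairs within $O(N^{3/11})$, improving the exponent $1/3$ of Charikar, Hajiaghayi and Karloff. In the other direction, every fixed level of the Lasserre hierarchy is shown to overestimate the largest common subgraph of some pairs of graphs by a factor $n^{1/3-\varepsilon}$, and of some pairs of edge-coloured graphs by a factor $n^{1/2-\varepsilon}$.

Keywords: quadratic assignment, largest common subgraph, label cover, semidefinite relaxation

Math. Subj. Class. (2020): 05 C 60, 68 W 25, 90 C 22, 90 C 27.

## 1 Introduction

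The maximum quadratic assignment problem (QAP), in the general form of Lawler [12], asks for

$$\max_{\pi\in S_n}\ \sum_{i,j}c(i,j,\pi(i),\pi(j)), \tag{1}$$

where the costs $c$ are assumed to be nonnegative. A basic case is the size $S(G,H)$ of a largest common subgraph of two graphs, that is, the largest number of edges of $G$ that a bijection can map onto edges of $H$. For edge-coloured graphs, an edge counts only if its colour is preserved. Helmberg, Mohar, Poljak and Rendl [9] used an eigenvalue relaxation of QAP to estimate $S(G,H)$, the bandwidth and vertex separators. Stronger semidefinite relaxations followed, see e.g. [7, 17]. We ask how close to the optimum of (1) a bound computable in polynomial time can be guaranteed to come.

For costs of product form $a_{ij}b_{\pi(i)\pi(j)}$, Makarychev, Manokaran and Sviridenko [13] obtained the ratio $O(\sqrt n)$. General costs lead to the setting of binary constraint satisfaction (Max 2-CSP) and label cover. If $N$ is the number of variable–value pairs, the best worst-case ratio for Max 2-CSP known to us is $O(N^{1/3})$, due to Charikar, Hajiaghayi and Karloff [5]. For (1) this exponent corresponds to $n^{2/3}$. Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan [6] identified $N^{1/4}$ as a natural threshold and attained $N^{1/4+\varepsilon}$ on semi-random instances. We obtain $O(N^{3/11})$ on all instances, and $O(n^{6/11})$ for (1).

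Limits of semidefinite relaxations are known for nearly isomorphic graphs [15], for label cover [6], and for the densest $k$-subgraph problem [4, 10]. The last of these is a special common subgraph problem, and its gaps reach about $n^{1/4}$. We obtain $n^{1/3-\varepsilon}$ for graphs and $n^{1/2-\varepsilon}$ for edge-coloured graphs, at every fixed level of the Lasserre hierarchy. The same examples reach the threshold $N^{1/4-\varepsilon}$ for Max 2-CSP.

Section 2 develops a method for finding one dense partial assignment. Section 3 deduces the approximation results, Theorem 6 and Corollary 7. The gaps, Theorem 8 and Corollary 11, are proved in Section 4. Section 5 compares the bounds and states what remains open.

## 2 The tools

Let $\Gamma$ be a graph with at most $N$ vertices, each of which is assigned a *row* and a *column*. A vertex set is *admissible* if no two of its elements share a row or a column. In this section $\Gamma$ is bipartite, with sides $V_1,V_2$ and edge set $E$, and no row or column meets both sides. We fix

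$$\lambda=0.272,\qquad \omega=10^{-5},\qquad \delta=\omega^5,\qquad \eta=\omega^7,$$

and assume that $N$ exceeds a suitable absolute constant. Logarithms in this section are to the base $N$.

**Theorem 1** *There is a deterministic polynomial-time algorithm which, given $\Gamma$ and positive integers $d_1,d_2\le N$, has the following property. Suppose that some admissible set spans a subgraph without isolated vertices, with edge set $E^*\neq\emptyset$, whose degrees on side $i$ are at most $d_i$ and on average at least $N^{-2\eta}d_i$ $(i=1,2)$. Then the algorithm finds a nonempty admissible set $S$ spanning at least*

$$N^{-\lambda-3\eta}\bigl(d_1|S\cap V_1|+d_2|S\cap V_2|\bigr) \tag{2}$$

*edges.*

The algorithm lists polynomially many edge sets and samples vertices from each of them. Its ancestor is the caterpillar algorithm for the densest $k$-subgraph problem [3]. Instead of following a prescribed caterpillar, our analysis selects a chain of edge sets by a sequence of potential functions. Four lemmas precede the proof.

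For an edge $f$, let $\pi_i(f)$ be its end in $V_i$. Consider six maps on edges: $\pi_1$, $\pi_2$, and the row and the column of each end. A nonempty set $C\subseteq E$ is *regular* if, for each of these maps $\pi$, every fibre of $\pi$ in $C$ has at most $N^\eta|C|/|\pi(C)|$ elements. A nonempty set $P\subseteq E$ is *even* if, for $i=1,2$, every vertex of $\pi_i(P)$ has degree in $P$ within a factor $N^{2\eta}$ of $|P|/|\pi_i(P)|$. The next lemma is a standard uniformization argument, see [1, 14].

**Lemma 2** *(i) Every nonempty $C\subseteq E$ can be partitioned in polynomial time into at most $2^{36/\eta}$ regular sets, called its regular parts.*

*(ii) If $\emptyset\ne P\subseteq C$, there are a regular part $C'$ of $C$ and an even set $P'\subseteq P\cap C'$ with $|P'|\ge N^{-\eta}|P|$.*

**Proof.** (i) If regularity fails for $\pi$, split $C$ into the union of the fibres larger than $N^{\eta/2}|C|/|\pi(C)|$ and the rest. In the first set the number of fibres has dropped by a factor $N^{\eta/2}$. In the second set the size of the largest fibre has dropped by this factor. Neither quantity increases on passing to a subset, and their product over all six maps is at most $N^{18}$. So the recursion has depth at most $36/\eta$.

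(ii) Choose $C'$ containing a constant fraction of $P$, and let $P_0$ be a largest regular part of $P\cap C'$. Repeatedly delete a vertex of either side $V_i$ whose current degree is positive and smaller than $|P_0|/(4|\pi_i(P_0)|)$. At least half of $P_0$ remains. The remaining degrees on each side differ by a factor of at most $4N^\eta$. □

For edge sets $C,C'$ put

$$C[C']_i:=\{f\in C:\ \pi_i(f)\in\pi_i(C')\}.$$

Let $\mathcal F_0$ consist of $E$ and of all one-element edge sets. Obtain $\mathcal F_{D+1}$ from $\mathcal F_D$ by adding the regular parts of its members and all nonempty sets $C[C']_i$ with $C,C'\in\mathcal F_D$. For fixed $D$, the family $\mathcal F_D$ can be listed in polynomial time.

A *state of depth $D$* is a pair $\sigma=(C,P)$, where $C\in\mathcal F_D$ is regular and $P\subseteq C\cap E^*$ is even. The set $P$ occurs only in the analysis. States are ordered by inclusion in both components. We put

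$$e=\log|C|,\qquad u_i=\log|\pi_i(C)|,\qquad e^*=\log|P|,\qquad u_i^*=\log|\pi_i(P)|,$$

and

$$\begin{aligned}
x_i&=e^*-u_i^*, & y_i&=(e-e^*)-(u_i-u_i^*),\\
\beta&=u_1^*+u_2^*-e^*, & \alpha&=(u_1-u_1^*)+(u_2-u_2^*)-(e-e^*).
\end{aligned}$$

Degrees in $P$ are at most those in the regular set $C$. From this and the definitions we get

$$y_i\ge-\eta,\qquad \beta\ge0,\qquad x_i+y_i+\alpha+\beta=u_{3-i}\le1. \tag{3}$$

Finally, let $c_i=\log d_i-x_i$. The *loss* of the state is $\alpha+\max(c_1,c_2)$. Here $\alpha$ compares the edge densities of $P$ and $C$, while $c_i$ measures how far the degrees of $P$ fall below $d_i$.

**Lemma 3** *Let $(C,P)$ be a state of loss at most $\lambda$. From $C$ and the numbers $k_i=|\pi_i(P)|$, a set $S$ as in Theorem 1 can be computed in polynomial time.*

**Proof.** Select each $v\in\pi_i(C)$ independently with probability $\frac18N^{-\eta}k_i\deg_C(v)/|C|$, and let $\xi_v$ be its indicator. The set $\pi_i(C)$ meets at least $k_i$ rows and at least $k_i$ columns. By regularity, the probabilities in any row or column therefore sum to at most $1/8$. Consider the multilinear polynomial

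$$\Psi=\sum_{uv\in C}\xi_u\xi_v\Bigl(1-\sum_w\xi_w\Bigr)-N^{-\lambda-3\eta}\sum_{i=1}^2d_i\sum_{v\in\pi_i(C)}\xi_v,$$

where $w\neq u,v$ runs over the vertices sharing a row or a column with $u$ or $v$.

For at least half of the edges of $C$, both ends have at least a quarter of the average degree of their side. So the first term has expectation at least

$$2^{-12}N^{-2\eta}\frac{k_1k_2|C|}{|\pi_1(C)|\,|\pi_2(C)|}=2^{-12}N^{e^*-\alpha-2\eta}.$$

Since $d_ik_i=N^{e^*+c_i}$, the subtracted term has expectation at most $N^{e^*-\alpha-3\eta}$. Hence $\Psi$ has positive expectation, and the method of conditional expectations finds a selection with $\Psi>0$.

Discard every selected vertex that shares a row or column with another selected vertex. The remaining set is admissible, and its number of edges is at least the first term of $\Psi$. □

Let $\theta_1>\dots>\theta_J$ run from $1/\omega$ to $\omega$ in steps of $\omega^2$, so that $J\le\omega^{-3}$. Define the potentials

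$$F_j=(e-e^*)-\theta_je^*,\qquad F_{j,i}=(u_i-u_i^*)-\theta_ju_i^*.$$

**Lemma 4** *For every state $\sigma_0$ there is a chain of states $\sigma_0\supseteq\sigma_1\supseteq\dots\supseteq\sigma_{J+1}$, where $\sigma_{J+1}$ consists of a single edge, such that for $1\le j\le J$ and $i=1,2$*

$$F_j(\sigma_j)\le F_j(\sigma_{j-1}), \tag{4}$$

$$F_{j,i}(\sigma_{j+1})\ge F_{j,i}(\sigma_j)-\delta. \tag{5}$$

*The depths of these states exceed that of $\sigma_0$ by at most an absolute constant.*

**Proof.** We show by downward induction on $j$ that any state $\sigma_{j-1}$ can be continued by $\sigma_j,\dots,\sigma_{J+1}$, with the depth growing by at most a constant $D_j$. For $j=J+1$ take $(\{f\},\{f\})$, where $f$ is any edge in the second component of $\sigma_J$.

For $j\le J$, start with $\sigma_j=\sigma_{j-1}$ and continue it by the induction hypothesis. Write $\sigma_j=(C,P)$ and $\sigma_{j+1}=(C',P')$, and mark the parameters of the latter by a prime. Suppose that (5) fails for side $i$. As $C$ is regular and $P$ is even,

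$$\log|C[C']_i|\le u_i'+e-u_i+\eta,\qquad \log|P[P']_i|\ge u_i^{*\prime}+e^*-u_i^*-2\eta.$$

Apply Lemma 2(ii) to $P[P']_i\subseteq C[C']_i$. This gives a state $\sigma\subseteq\sigma_j$ with

$$F_j(\sigma)\le F_j(\sigma_j)+F_{j,i}(\sigma_{j+1})-F_{j,i}(\sigma_j)+4(1+\theta_j)\eta\le F_j(\sigma_j)-\delta/2 .$$

Replace $\sigma_j$ by $\sigma$, discard the rest of the chain, and continue $\sigma$ afresh. Inequality (4) is preserved.

Since $-2\theta_1\le F_j\le2$, there are at most $4(1+\theta_1)/\delta$ replacements. Each raises the depth by at most $D_{j+1}+2$. When the process stops, (5) holds for both sides. □

**Lemma 5** *Let $t_1,t_2$ be bounded, nonnegative, nonincreasing functions on an interval of length $\ell$, and suppose that $t=\max(t_1,t_2)$ is positive. Then*

$$\max_i\int t_i+\int\frac1t\ \ge\ 1.68\,\ell .$$

**Proof.** We may take the interval $(0,1)$. Let $Y=\max_i\int t_i$. Up to a null set, each $t_i/Y$ is a mixture of the zero function and the functions $h_r=r^{-1}\mathbf 1_{(0,r)}$, $0<r\le1$. For $r\le r'$,

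$$\int_0^1 2z\max(h_r,h_{r'})\,dz=r+r'-\frac{r^2}{r'}\le\frac54 .$$

By convexity, $\int 2z\,t(z)\,dz\le\frac54Y$. The Cauchy–Schwarz inequality gives

$$\frac89=\Bigl(\int_0^1\sqrt{2z}\,dz\Bigr)^2\le\frac54\,Y\int\frac1t .$$

Thus $Y+\int 1/t\ge2\sqrt{32/45}>1.68$. □

**Proof of Theorem 1.** For a sufficiently large absolute constant $D$, the algorithm runs the procedure of Lemma 3 on every $C\in\mathcal F_D$ and all $k_1,k_2\le N$. It returns any nonempty admissible set that spans at least (2) edges. It suffices to show that some state of depth $D$ has loss at most $\lambda$. Assume the contrary.

Lemma 2(ii), applied to $E^*\subseteq E$, gives a state $\sigma_0$ with $c_1,c_2\le3\eta$. Take the chain of Lemma 4. For a parameter $z$, write $\Delta_jz=z(\sigma_j)-z(\sigma_{j+1})$. We estimate the four summands in (3) at the state $\sigma_1$.

By (4), $\Delta_0e^*\le2/\theta_1=2\omega$. Hence

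$$c_i(\sigma_1)<3\omega,\qquad \alpha(\sigma_1)\ge\lambda-3\omega. \tag{6}$$

Next, choose an edge in the second component of $\sigma_1$. Restrict both components to the edges at its end in $V_1$, and apply Lemma 2(ii). The resulting state is a star, with $\alpha=0$, $x_2=0$ and $c_1<3\omega+3\eta$. Its loss exceeds $\lambda$, so $\log d_2>\lambda$. By symmetry and (6),

$$x_i(\sigma_1)\ge\lambda-3\omega\qquad(i=1,2). \tag{7}$$

For $1\le j<J$, inequalities (4) and (5) give

$$\Delta_j(e-e^*)\ge\theta_{j+1}\Delta_je^*,\qquad \Delta_j(u_i-u_i^*)\le\theta_j\Delta_ju_i^*+\delta .$$

Put $\varepsilon_j=\omega^2\Delta_je^*+2\delta$. Then $\sum_j\varepsilon_j\le4\omega^2$, and

$$\Delta_jy_i\ge\theta_j\Delta_jx_i-\varepsilon_j,\qquad \Delta_j\alpha\le\theta_j\Delta_j\beta+\varepsilon_j. \tag{8}$$

Also $\Delta_jx_i\ge-2\eta$, because the second component of $\sigma_j$ is even.

For $j=J$, inequality (5) gives $u_i-u_i^*\le\omega+\delta$ at $\sigma_J$. So $\alpha(\sigma_J)\le3\omega$. Let $L\ge1$ be the first index with $\alpha(\sigma_L)\le3\omega$. By (6), $L>1$.

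For $r$ in the interval $I=(3\omega,\lambda-3\omega)$, define $t_i(r)=\theta_j$, where $j\in\{1,\dots,L-1\}$ is least with $c_i(\sigma_{j+1})\ge r$. If there is no such $j$, put $t_i(r)=0$. Both functions are nonincreasing. The function $t=\max(t_1,t_2)$ is positive on $I$, because the loss of $\sigma_L$ exceeds $\lambda$.

The set where $t_i=\theta_j$ has measure at most $\max(\Delta_jx_i,0)$. Summing the first inequality in (8) over $j<L$ and using (3), we get

$$y_i(\sigma_1)\ge\int_It_i-2\eta J\theta_1-4\omega^2-\eta\ge\int_It_i-\omega. \tag{9}$$

If $j<L$ and $t(r)\le\theta_j$, then $r>\max_ic_i(\sigma_j)>\lambda-\alpha(\sigma_j)$. So the set of such $r$ has measure at most

$$\alpha(\sigma_j)-3\omega\le\sum_{l=j}^{L-1}\Delta_l\alpha .$$

The numbers $1/\theta_j$ are positive and increasing. Summation by parts therefore yields $\int_I1/t\le\sum_{j=1}^{L-1}\Delta_j\alpha/\theta_j$. By the second inequality in (8),

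$$\beta(\sigma_1)\ge\int_I\frac1t-4\omega. \tag{10}$$

Choose $i$ with $\int_It_i$ largest. Substituting (6), (7), (9) and (10) into (3), and applying Lemma 5, we obtain

$$1\ge3.68\,(\lambda-6\omega)-5\omega>1 .$$

This contradiction proves the theorem. □

## 3 Approximating the quadratic assignment problem

**Theorem 6** *Let $\Gamma$ be any graph on $N$ vertices with nonnegative edge weights, and let each vertex have a row and a column. The maximum weight spanned by an admissible set can be approximated within a factor $O(N^{3/11})$, and a corresponding set found, in deterministic polynomial time.*

**Proof.** Delete the edges within a row or a column. Every remaining edge is admissible. So we may also delete the edges lighter than $N^{-2}$ times the largest remaining weight, at a loss of at most half of the optimum. Split the other edges into $O(\log N)$ classes, within which weights differ by at most a factor 2.

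Number the rows and columns in binary. Choose a bit position and a bit value for the rows, and likewise for the columns. Let $V_1$ contain the vertices agreeing with both choices and $V_2$ those disagreeing with both. Every edge joins $V_1$ to $V_2$ for some choice. We try all choices and all weight classes. At a loss of a factor $O(\log^3N)$, we may thus assume that $\Gamma$ is unweighted and bipartite as in Section 2.

Let $E_0$ be a largest regular part of the edge set of an optimal solution. It contains a constant fraction of these edges. Let $d_1,d_2$ be its maximum degrees on the two sides. The algorithm tries all values of $d_1,d_2$. It runs the algorithm of Theorem 1, keeps the set found, deletes all rows and columns meeting it, and repeats until no set is returned. The union of the kept sets is admissible.

Charge $d_i$ for each kept vertex of $V_i$. Deleting its row and column destroys at most $2d_i$ edges of $E_0$. While the total charge is below $|E_0|/4$, more than half of $E_0$ survives. The surviving edges then have average degree at least $\frac12N^{-\eta}d_i$ on side $i$, and Theorem 1 applies.

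The final charge is therefore at least $|E_0|/4$. By (2), the output spans at least $N^{-\lambda-3\eta}|E_0|/4$ edges. Since $\lambda+3\eta<3/11$, the logarithmic factors are absorbed. □

**Corollary 7** *The following problems can be approximated in deterministic polynomial time.*

*(a) Problem (1) with nonnegative costs, within $O(n^{6/11})$. This includes the largest common subgraph of two edge-coloured graphs of order $n$.*

*(b) Max 2-CSP with nonnegative weights and $N$ variable–value pairs, within $O(N^{3/11})$.*

**Proof.** (a) The terms with $i=j$ form a linear assignment problem, which we solve exactly. For the other terms, apply Theorem 6 to the $n^2$ cells $(i,a)$, giving the edge between $(i,a)$ and $(j,b)$ the weight $c(i,j,a,b)+c(j,i,b,a)$. An admissible set is a partial matching and extends to a permutation without loss. Return the better of the two permutations.

(b) Take the variable–value pairs as vertices and the variables as rows, and give every vertex its own column. The weight of an edge is the total weight of the constraints that it satisfies. □

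## 4 Semidefinite bounds on the largest common subgraph

The notation of this section is independent of Section 2. A matrix $X=(x_{ia})$ represents a partial matching if and only if

$$x_{ia}^2=x_{ia},\qquad x_{ia}x_{ib}=0\ \ (a\ne b),\qquad x_{ia}x_{ja}=0\ \ (i\ne j). \tag{11}$$

It is a permutation matrix if in addition all row and column sums are 1.

Level $k$ of the Lasserre hierarchy [11] consists of the linear functionals $\mathcal L$ on polynomials of degree at most $2k$ that satisfy $\mathcal L(1)=1$, are nonnegative on squares, and vanish on all multiples of these equations within the degree bound. Let $S_k(G,H)$ be the largest value that such a functional gives to the quadratic polynomial counting common edges. Then $S_k(G,H)\ge S(G,H)$. Already the basic semidefinite relaxations dominate the projected eigenvalue bound used in [9], see [2].

**Theorem 8** *Fix $k\ge1$ and $\varepsilon>0$. For all sufficiently large $n$ the following hold.*

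*(a) There are bipartite graphs $G,H$ of order $n$ with $S_k(G,H)\ge n^{1/3-\varepsilon}S(G,H)>0$.*

*(b) There are edge-coloured bipartite graphs $G,H$ of order $n$ with $S_k(G,H)\ge n^{1/2-\varepsilon}S(G,H)>0$.*

The graph $G$ will be random, and $H$ will be a union of a limited number of linear relations. We first construct a functional on arbitrary maps from $G$ to $H$ and then make it respect injectivity.

### 4.1 The graphs

Put $\gamma=2/3$ in case (a) and $\gamma=1/2$ in case (b). Fix $0<\rho<1/10$, let $m$ be a large power of two, and set

$$s=\lceil\gamma\log_2m\rceil,\quad t=\lceil(1+\rho)\log_2m\rceil,\quad q=2^t,\quad R=m2^{-s},\quad p=m^{-2\rho}2^{-s}.$$

Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $m$.

Let $|V_1|=|V_2|=m$. Independently, each pair in $V_1\times V_2$ becomes an edge with probability $p$ and receives a uniform colour from $\{1,\dots,R\}$. Delete every edge that shares an end with another edge of the same colour. The resulting properly coloured graph is $G$.

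For each colour $c$, choose uniform $s\times t$ matrices $A_{1,c},A_{2,c}$ over $\mathbb F_2$, independently of each other and of $G$. Let $W_1,W_2$ be disjoint copies of $\mathbb F_2^t$. A pair of vertices $a\in W_1$, $b\in W_2$, not both zero, *fits* $c$ if $A_{1,c}a=A_{2,c}b$. The edges of $H$ are the pairs that fit some colour. In case (b), each edge of $H$ will receive one of the colours it fits. In case (a), colours are ignored in $S$ and $S_k$.

For $z=(z_e)_{e\in E(G)}$ with $z_e\in\mathbb F_2^s$, define

$$(\partial z)_i=\sum_{e\ni i}A_{l,c(e)}^{\top}z_e\qquad(i\in V_l),$$

where $c(e)$ is the colour of $e$. Let $|z|$ and $|\partial z|$ count the nonzero components.

**Lemma 9** *For fixed $M$, the following hold with probability tending to 1.*

*(i) $G$ has at least $m^2p/2$ edges and maximum degree at most $2mp$. All matrices $A_{l,c}$ have rank $s$. No pair fits more than $\log_2m$ colours.*

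*(ii) $S(G,H)=O(m\log m)$. In case (b), every partial map $V(G)\to V(H)$, injective or not, sends only $O(m\log m)$ edges to pairs that fit their colour.*

*(iii)* $\displaystyle\sum_{1\le|z|\le M}m^{\rho|z|-|\partial z|}\le1.$

**Proof.** (i) An edge is deleted with probability at most $2mp/R=2m^{-2\rho}$. The claims on $G$ follow from the inequalities of Chernoff and Markov. Some matrix has deficient rank with probability at most $2R2^s/q\le2m^{-\rho}$. A given pair fits each colour independently with probability $2^{-s}$, and $R2^{-s}\le1$. So it fits at least $h$ colours with probability at most $1/h!$, and a union bound applies.

(ii) Fix matrices satisfying (i), and a partial map, which is injective in case (a). Before the deletions, the number of edges to be counted is a sum of independent indicators. In case (a) its mean is at most

$$p|E(H)|\le pRq^22^{-s}\le4m^32^{-3s}\le4m .$$

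In case (b) its mean is at most $m^2(p/R)\log_2m\le m$. It exceeds $h\ge24m$ with probability at most $2^{-h}$. There are at most $(2q+1)^{2m}$ partial maps, so (ii) follows.

(iii) Let $F$ be the graph formed by the support of $z$, with $f\le M$ edges. Let $I$ be the set of vertices of $F$ at which $\partial z$ vanishes. When the matrices have full rank, every vertex of $I$ has degree at least 2 in $F$. So we only need to count pairs $(F,I)$ with this property. There are $O(1)$ of them up to isomorphism. Fix one.

A *decoration* gives each edge $e$ of $F$ a colour $c(e)$ and a nonzero vector $z_e$, the colouring being proper. For $i\in I$, let $w_i\in(\mathbb F_2^s)^R$ have the entry $z_e$ in position $c(e)$ for each $e\ni i$, and zero elsewhere. Let $D_l$ be $|I\cap V_l|$ minus the rank of the vectors $w_i$, $i\in I\cap V_l$. The probability over the matrices that $\partial z$ vanishes on $I$ equals

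$$q^{-|I|+D_1+D_2}\le m^{-|I|+D_1+D_2}.$$

We count the decorations with given $D_1,D_2$, where by symmetry $D_1\ge D_2$. Choose vertices of $I\cap V_1$ whose vectors form a basis. The other $D_1$ vertices of $I\cap V_1$ meet at least $2D_1$ edges. Once the basis is known, each of their vectors has $O(1)$ possible values. Since the colouring is proper, each value allows $O(1)$ decorations of the edges at that vertex. Every other edge has at most $R2^s=m$ decorations. The count is thus $O(m^{f-2D_1})$.

There are at most $m^{|V(F)|}$ placements of $F$. Each occurs in $G$ with the prescribed colours with probability at most $(p/R)^f=m^{-f-2\rho f}$. Each occurrence contributes $m^{\rho f-|V(F)|+|I|}$ to the sum. Multiplying these estimates, the expected contribution is

$$O(m^{-\rho f+D_2-D_1})=O(m^{-\rho}).$$

Markov's inequality completes the proof. □

### 4.2 A functional on labelings

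A *labeling* gives each $i\in V_l$ a label $\phi_i\in W_l$. A real function on labelings has *degree at most $K$* if it is a sum of functions that each depend on at most $K$ labels. Let $\xi_{ia}$ be the indicator of $\phi_i=a$, and put

$$N_a=\sum_i\xi_{ia},\qquad \kappa=m/q\le m^{-\rho}.$$

For an edge $e=ij$ of $G$, let $\chi_e$ indicate that $\phi_i\phi_j$ is an edge of $H$, which in case (b) must have colour $c(e)$. The positivity argument in the next proof is that of Grigoriev [8] and Schoenebeck [16].

**Lemma 10** *Fix $K\ge1$ and assume the conclusions of Lemma 9 with $M\ge4K/\rho$. There are a choice of fitting colours for $H$ and a linear functional $\tilde E$ on functions of degree at most $2K$ such that*

*(i) $\tilde E1=1$, and $\tilde Eg^2\ge0$ whenever $g$ has degree at most $K$;*

*(ii) $0\le\tilde E\binom{N_a}{h}\le2\kappa^h$ for all $a$ and $0\le h\le2K$;*

*(iii) $\sum_e\tilde E\chi_e\ge|E(G)|/(2\log_2m)$.*

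**Proof.** The characters $(-1)^{\langle\zeta,\phi\rangle}$ with $|\zeta|\le2K$ form a basis of the functions in question. Let $\mathcal Z$ be the set of such $\zeta$ that equal $\partial z$ for some $z$ with $|z|\le M$. Let $\tilde E$ be 1 on the characters indexed by $\mathcal Z$, and 0 on the others.

Lemma 9(iii) gives $\rho|z|\le|\partial z|$ for $|z|\le M$. So each element of $\mathcal Z$ has a representative with $|z|\le M/2$. Hence a sum of two elements of $\mathcal Z$ lies in $\mathcal Z$ whenever it has at most $2K$ nonzero components. It follows that $\zeta+\zeta'\in\mathcal Z$ is an equivalence relation on vectors with at most $K$ nonzero components. The moment matrix is then a direct sum of all-one blocks, which proves (i).

For $U\subseteq V(G)$ with $|U|\le2K$, the elements of $\mathcal Z$ supported in $U$ form a subspace $\mathcal Z_U$. On functions of the labels in $U$, the functional $\tilde E$ is the uniform average over $\mathcal Z_U^\perp$. Each labeling of $U$ has probability at most $|\mathcal Z_U|q^{-|U|}$. By Lemma 9(iii),

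$$\sum_{U\subseteq V_l,\ |U|=h}|\mathcal Z_U|\le\sum_{|z|\le M}m^{h-|\partial z|}\le2m^h .$$

This gives (ii).

For each edge $e=ij$ with $i\in V_1$, the equation $A_{1,c(e)}\phi_i=A_{2,c(e)}\phi_j$ holds with probability 1. So the labels fit $c(e)$ unless both are zero. By (ii) with $h=1$, the probabilities of this exception sum to at most $4mp\kappa=o(|E(G)|)$. Colour each edge of $H$ uniformly at random among the colours it fits. By Lemma 9(i), statement (iii) holds in expectation, and hence for some choice. □

### 4.3 From labelings to permutations

**Proof of Theorem 8.** Let $T=\lceil25k/\rho\rceil$, and take $\tilde E$ from Lemma 10 with $K$ sufficiently large in terms of $k$ and $T$. Write $\|g\|^2=\tilde Eg^2$. Expanding in binomial coefficients and using Lemma 10(ii), every fixed polynomial $Q$ of degree at most $2K$ satisfies

$$Q(0)=\dots=Q(h-1)=0\quad\Longrightarrow\quad|\tilde EQ(N_a)|=O(\kappa^h). \tag{12}$$

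Let $B$ be the polynomial of degree $T-1$ with $B(1)=1$ and $B(2)=\dots=B(T)=0$. Put $y_{ia}=\xi_{ia}B(N_a)$. We first show that the $y_{ia}$ almost satisfy (11). Clearly $y_{ia}y_{ib}=0$ for $a\ne b$. Moreover,

$$\sum_i(y_{ia}^2-y_{ia})^2=N_a\bigl(B(N_a)^2-B(N_a)\bigr)^2,\qquad\sum_{i\ne j}(y_{ia}y_{ja})^2=N_a(N_a-1)B(N_a)^4 .$$

Both right hand sides vanish for $N_a=0,\dots,T$. By (12), each of the functions $y_{ia}^2-y_{ia}$ and $y_{ia}y_{ja}$ has norm $O(\kappa^{T/2})$. Similarly, $\tilde Ey_{ia}^{2h}\le\tilde E[N_aB(N_a)^{2h}]=O(1)$ for each fixed $h\ge1$ that is needed. Repeated use of the Cauchy–Schwarz inequality shows that every monomial of degree at most $2k$ in the $y_{ia}$ has norm $O(1)$.

For a partial matching $\mu$, let $x_\mu$ and $y_\mu$ be the corresponding monomials. The $x_\mu$ form a basis of the polynomials modulo (11). Define $\mathcal L_1(x_\mu)=\tilde Ey_\mu$ for $|\mu|\le2k$. Its moment matrix is indexed by the partial matchings of size at most $k$, whose number is $D\le m^{3k}$. By the preceding estimates and Cauchy–Schwarz, each entry differs by $O(\kappa^{T/2})$ from the entry of the positive semidefinite matrix $(\tilde Ey_\mu y_\nu)$. So its least eigenvalue is at least $-O(D\kappa^{T/2})\ge-D^{-3}$.

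Let $\mathcal L_0$ be the uniform average over these $D$ partial matchings. Its moment matrix is $D^{-1}ZZ^\top$, where $Z$ is the inclusion matrix. By Möbius inversion, $Z^{-1}$ has entries $0,\pm1$, so this moment matrix has least eigenvalue at least $D^{-3}$. Therefore $\mathcal L=\frac12(\mathcal L_0+\mathcal L_1)$ is nonnegative on squares and satisfies (11) exactly.

Next we estimate the objective. Put $g_i=\sum_ay_{ia}$ and $\delta_i=\|1-g_i\|$. By (12),

$$\sum_i\delta_i^2=\sum_a\tilde E\bigl[N_a(1-B(N_a))^2\bigr]=O(q\kappa^2)=O(m\kappa).$$

The edge $e=ij$ contributes $\tilde E[\chi_eg_ig_j]$ to the objective under $\mathcal L_1$. Since $\chi_e$ is an indicator, $\|\chi_eg\|\le\|g\|$ for the functions involved. Hence

$$\tilde E[\chi_eg_ig_j]\ge\tilde E\chi_e-\delta_i-\delta_j-\delta_i\delta_j .$$

By the degree bound in Lemma 9(i), the error terms sum to $O(m^2p\sqrt\kappa)$. The contribution of $\mathcal L_0$ is nonnegative. By Lemma 10(iii), the objective has value $\Omega(m^2p/\log m)$ under $\mathcal L$.

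Finally, add isolated vertices so that both graphs have order $2m+2q$, and replace $X$ by

$$\begin{pmatrix}X&I-\operatorname{diag}(X\mathbf 1)\\ I-\operatorname{diag}(X^\top\mathbf 1)&X^\top\end{pmatrix}.$$

This substitution is affine. The new matrix has all row and column sums equal to 1, and its equations (11) are linear combinations of those for $X$. So $\mathcal L$ yields a feasible solution at level $k$ with the same objective value.

Given $n$, choose the largest $m$ with $2m+2q\le n$, and add further isolated vertices together with an identity block. Then $n=O(m^{1+\rho})$, and Lemma 9(ii) gives

$$\frac{S_k(G,H)}{S(G,H)}=\Omega\Bigl(\frac{m^{1-\gamma-2\rho}}{\log^2m}\Bigr).$$

For small $\rho$ and large $n$ this is at least $n^{1-\gamma-\varepsilon}$. □

**Corollary 11** *For every fixed level of the Lasserre hierarchy and every $\varepsilon>0$, there are Max 2-CSP instances with arbitrarily large $N$ whose integrality gap is at least $N^{1/4-\varepsilon}$.*

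**Proof.** In case (b), take the labels as variables and the conditions $\chi_e=1$ as constraints. Then $N=2mq=O(m^{2+\rho})$. The optimum is $O(m\log m)$ by Lemma 9(ii). The functional of Lemma 10 is a feasible Lasserre solution of value $\Omega(m^{3/2-2\rho}/\log m)$. □

## 5 Performance of the bounds

Table 1 collects the results. The gaps hold at every fixed level.

| Problem | Approximation ratio | Lasserre gap |
|---|---|---|
| Largest common subgraph | $O(n^{1/2})$ [13] | $n^{1/3-\varepsilon}$ |
| Edge-coloured version, and QAP (1) | $O(n^{6/11})$ | $n^{1/2-\varepsilon}$ |
| Max 2-CSP | $O(N^{3/11})$ | $N^{1/4-\varepsilon}$ |

Table 1: Approximation ratios and lower bounds on integrality gaps

Multiplying the value found in Corollary 7(a) by its guarantee gives a polynomial-time upper bound on (1) that is accurate within $O(n^{6/11})$. The degree of the polynomial is very large, so the result is not a practical method. For uncoloured graphs the ratio of [13] remains the better one.

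We have not closed the gap between the exponents $3/11$ and $1/4$. Apart from rounding of constants, the difference enters through Lemma 5. For $t_1=t_2$ its constant would be 2, and the proof of Theorem 1 would give the exponent $1/4+\varepsilon$. Whether Max 2-CSP can be approximated within $N^{1/4+\varepsilon}$, and (1) within $n^{1/2+\varepsilon}$, is left open.
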